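# Almost Everywhere Convergence and Sharp Rates for the Regularization of $\mathbf P_0$ Box Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ravindran and Gowda have shown that the regularized solutions $x(\varepsilon)$ of a box variational inequality problem with a continuous $\mathbf P_0$-function $f$ on $\mathbb R^n$ approach the solution set, provided this set is nonempty and bounded. In this paper, we show that much more is true for $f+q$, for Lebesgue almost every vector $q$, with no boundedness or smoothness assumption. Either there is no solution and $\|x(\varepsilon)\|\to\infty$, or there is exactly one solution $x^*$ and $\|x(\varepsilon)-x^*\|=O(\omega_{n-1}(\varepsilon))$. Here $\omega_{n-1}$ is the $(n-1)$-fold iterate of a concave modulus of continuity $\omega(t)\ge t$ of $f$ near $x^*$. This rate is best possible for every $n$ and every such $\omega$. For exceptional $q$, the trajectory may fail to converge even when $f$ is $C^\infty$ and the solution set is compact. We also show that, for every box and every $q$, linear stability is equivalent to the solution set being nonempty and bounded. The almost everywhere uniqueness and convergence, without the rate, are extended to block $\mathbf P_0$-functions on products of closed convex sets.

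## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R^n$ be continuous, let $K=K_1\times\cdots\times K_n$ be a product of nonempty closed intervals, and let $q\in\mathbb R^n$. The *box variational inequality problem* $\mathrm{BVI}(f,K,q)$ asks for $x^*\in K$ with
$$\langle f(x^*)+q,\;x-x^*\rangle\ge0\quad\text{for all }x\in K. \tag{1}$$
Its solution set is denoted by $\mathrm{SOL}(f,K,q)$. The choice $K=\mathbb R^n_+$ gives the nonlinear complementarity problem $\mathrm{NCP}(f+q)$.

The function $f$ is a $\mathbf P_0$-*function* if, whenever $x\ne y$, some index $i$ satisfies
$$x_i\neq y_i\quad\text{and}\quad (x_i-y_i)[f_i(x)-f_i(y)]\ge0 .$$
It is a $\mathbf P$-*function* if the last inequality can always be made strict.

Let $\Pi_K$ be the orthogonal projection onto $K$ and $e$ the vector of ones. Let $\mu$ be a Borel probability measure on $\mathbb R$ with $\Delta:=\int|s|\,d\mu(s)<\infty$. For $\varepsilon>0$ consider
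$$F_\varepsilon(x,q):=\int_{\mathbb R}\{x-\Pi_K(x-f(x)-q-\varepsilon x-\varepsilon se)\}\,d\mu(s). \tag{2}$$
When $\mu$ is the point mass at the origin, $F_\varepsilon=0$ is the Tikhonov regularization of (1). Extending results of Facchinei [2] and of Facchinei and Kanzow [3] on continuously differentiable complementarity problems, Ravindran and Gowda [8, Theorem 2] proved the following for a continuous $\mathbf P_0$-function $f$:

(a) $F_\varepsilon(\cdot,q)$ has exactly one zero $x(\varepsilon,q)$, which depends continuously on $\varepsilon$;

(b) if $\mathrm{SOL}(f,K,q)$ is nonempty and bounded, then $\operatorname{dist}(x(\varepsilon,q),\mathrm{SOL}(f,K,q))\to0$ as $\varepsilon\to0$;

(c) the solution set is nonempty and bounded exactly when the problem is directionally stable. This implies linear stability, and the converse holds if every $K_i$ is bounded below.

Statement (b) assumes boundedness, and it gives neither a limit nor a rate. Later work treats more general trajectories (Gowda and Tawhid [5]) and products of convex sets (Facchinei and Pang [4, Chapter 12]). The results known to us on convergence of the whole trajectory, or on its rate, need additional structure, such as monotonicity, polynomial or subanalytic data, or local regularity; see Sznajder and Gowda [10], Tseng [11], and [4].

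Results for almost every $q$ are also known under additional structure. For monotone maps, one has the theorems of Zarantonello [12] and Mignot [6] on almost everywhere single-valuedness and differentiability. For smooth or semi-algebraic data, one has Sard's theorem and its variants (see [1]), and for locally Lipschitz data one has the area formula. None of these applies to a general continuous $\mathbf P_0$-function.

In this paper we assume only continuity and the $\mathbf P_0$-property, and we strengthen (b) and (c) as follows.

* For almost every $q$, the problem has at most one solution. If it has one, then $x(\varepsilon,q)$ converges to it at the rate $\omega_{n-1}(\varepsilon)$, where $\omega$ is a local modulus of $f$ in the sense of Section 2.2. If it has none, the trajectory tends to infinity (Theorem 2). For a locally Hölder function of order $\alpha$, the rate is $\varepsilon^{\alpha^{n-1}}$.
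* The rate cannot be improved for any modulus. For $n\ge2$ the exceptional set cannot be removed, even for $C^\infty$ functions (Theorem 3).
* The restriction on $K$ in (c) is unnecessary, for every $q$ (Theorem 2(d)).
* Uniqueness and convergence for almost every $q$, without a rate, also hold for block $\mathbf P_0$-functions on products of closed convex sets (Theorem 4).

The main tool is a maximal inequality for the diameters of the sets of approximate solutions (Theorem 1). Its constant does not depend on $f$, $K$ or $\omega$. In the locally Lipschitz case, the almost everywhere conclusions of Theorem 2 can also be obtained from the area formula, so their novelty lies outside that case. Theorem 2(d) needs only a small change in an argument of [2] and [8].

## 2 Preliminary results

### 2.1 Notation and known facts

We use the maximum norm $\|\cdot\|$. We write $Q(c,R):=\{x:\|x-c\|\le R\}$ for cubes and $|E|$ for Lebesgue measure. Put
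$$r_f(x,q):=x-\Pi_K(x-f(x)-q),\qquad A_f(q,\delta):=\{x:\|r_f(x,q)\|\le\delta\}.$$
The zeros of $r_f(\cdot,q)$ are the solutions of (1). Projection onto a box acts coordinatewise and is nonexpansive in $\|\cdot\|$. Hence
$$\|r_f(x,q)-r_g(x,q')\|\le\|f(x)-g(x)\|+\|q-q'\|, \tag{3}$$
$$\|F_\varepsilon(x,q)-r_f(x,q)\|\le\varepsilon(\|x\|+\Delta). \tag{4}$$

Besides (a)–(c) of the Introduction, we use three facts from [8]. In the first two, $f$ is a continuous $\mathbf P_0$-function and $K$ is a box.

**(F1)** For each $\varepsilon>0$, the map $F_\varepsilon(\cdot,q)$ is a homeomorphism of $\mathbb R^n$ onto itself [8, Propositions 2 and 4, and the proof of Theorem 2(a)].

**(F2)** If $\mathrm{SOL}(f,K,q)$ is nonempty and bounded, then each neighborhood of it contains $A_f(q,\delta)$ for some $\delta>0$ [8, Corollary 3].

**(F3)** Suppose that continuous one-to-one maps $G_k:\mathbb R^n\to\mathbb R^n$ converge uniformly on bounded sets to $G$, and that $G^{-1}(0)$ is nonempty and compact. Then each neighborhood of $G^{-1}(0)$ contains a zero of $G_k$ for all large $k$ [8, Theorem 1].

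We call $g$ *regular* if $g(x)=f(x)+\eta x$ for some continuous $\mathbf P_0$-function $f$ and some $\eta>0$. For regular $g$, fact (F1) with $\mu$ the point mass at the origin shows that $r_g(\cdot,q)$ is a homeomorphism. In particular, $A_g(q,\delta)$ is path connected.

If we fix some variables of a regular function and delete the corresponding components, we obtain a regular function of the remaining variables. This follows from the requirement $x_i\ne y_i$ in the definition of a $\mathbf P_0$-function.

### 2.2 Moduli of continuity

By a *modulus* we mean a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. Its iterates are
$$\omega_0(t):=t,\qquad \omega_{k+1}:=\omega\circ\omega_k .$$
Each $\omega_k$ is a modulus, and $\omega_k\le\omega_{k+1}$. By concavity, $\omega_k(bt)\le b\,\omega_k(t)$ for $b\ge1$, and the reverse inequality holds for $0\le b\le1$.

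We say that $f$ *has modulus $\omega$ on $D$* if $\|f(x)-f(y)\|\le\omega(\|x-y\|)$ for all $x,y\in D$.

A continuous $f$ has a modulus on every cube $D$. Indeed, for each $\theta>0$ there is $L_\theta\ge1$ with $\|f(x)-f(y)\|\le\theta+L_\theta\|x-y\|$ on $D$, and $\inf_\theta(\theta+L_\theta t)$ is a modulus. The pointwise infimum of all moduli of $f$ on $D$ is again a modulus of $f$ on $D$. We denote it by $\omega^D$.

**Remark 1** Let $D$ be a box, and let $f$ be a $\mathbf P_0$-function with modulus $\omega$ on $D$. Then $f\circ\Pi_D$ is a $\mathbf P_0$-function with modulus $\omega$ on all of $\mathbb R^n$. To see the $\mathbf P_0$-property, let $x\ne y$. If $\Pi_Dx=\Pi_Dy$, any index with $x_i\ne y_i$ will do. Otherwise, take the index that works for the pair $\Pi_Dx,\Pi_Dy$, and note that $x_i-y_i$ has the sign of $(\Pi_Dx-\Pi_Dy)_i$.

### 2.3 A lower density property

In this subsection, $g$ is a regular function on $\mathbb R^k$ with modulus $\omega$ on $\mathbb R^k$, and $K$ is a box in $\mathbb R^k$. We construct a locally finite measure on the pairs $(x,q)$ that gives large mass to the vicinity of any long set of approximate solutions.

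For $I\subseteq\{1,\dots,k\}$ and $w\in\mathbb R^k$, let $X^I(w)$ be the unique $x$ such that
$$x_i=w_i\quad(i\in I),\qquad (r_g(x,w))_i=0\quad(i\notin I).$$
Existence and uniqueness follow from Section 2.1. The map $X^I$ has a closed graph, so it is Borel measurable. Define
$$Y^I_i(w):=\begin{cases}-g_i(X^I(w))&\text{if }i\in I,\\ w_i&\text{if }i\notin I.\end{cases}$$
For Borel sets $E\subseteq\mathbb R^k\times\mathbb R^k$, put
$$\sigma(E):=\sum_I\big|\{w:(X^I(w),Y^I(w))\in E\}\big| .$$
Since $w_i=X_i^I(w)$ for $i\in I$ and $w_i=Y_i^I(w)$ for $i\notin I$, the binomial theorem gives
$$\sigma\big(Q(c,R)\times Q(c',R')\big)\le(2R+2R')^k. \tag{5}$$

Fix an index $j$ and write $x=(t,u)$, where $t=x_j$. Let $g^t$ be the function of $u$ obtained by fixing $x_j=t$ and deleting $g_j$. It is regular and has modulus $\omega$. Let $\sigma^t$ be the measure attached to $g^t$ and the box $\prod_{i\ne j}K_i$. Applying Tonelli's theorem to the terms of $\sigma$ with $j\in I$, we get
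$$\sigma(E)\ge\int_{\mathbb R}\sigma^t(E^t)\,dt,\qquad E^t:=\big\{(u,p):\big((t,u),(-g_j(t,u),p)\big)\in E\big\}. \tag{6}$$

Put $b_k:=8k+1$. For $a\in\{0,\dots,k-1\}^k$ and $\delta>0$, consider the rectangle
$$V_a(\delta):=\prod_{i=1}^k[-\omega_{a_i}(\delta),\,\omega_{a_i}(\delta)].$$
For a Borel set $B\subseteq\mathbb R^k$, define
$$\Theta(B,q,\delta):=\sum_{a\in\{0,\dots,k-1\}^k}\frac{\sigma\big(B\times(q+b_kV_a(\delta))\big)}{|V_a(\delta)|}.$$
In dimension $k=0$, the space is a point of measure one and $\Theta=1$. We also set $\omega_{-1}:=0$.

**Proposition 1** *Let $k\ge1$, $\delta>0$, $\rho:=\omega_{k-1}(\delta)$, and $x\in A_g(q,\delta)$.*

*(a) If $\ell\ge8\delta$ and some $y\in A_g(q,\delta)$ satisfies $\|y-x\|\ge\ell$, then*
$$\Theta\big(Q(x,\ell+b_{k-1}\rho),q,\delta\big)\ge\frac{\ell}{4\rho}.$$

*(b) In all cases, $\Theta\big(Q(x,b_k\rho),q,\delta\big)\ge1$.*

**Proof.** Statement (b) holds in dimension zero by our conventions. We assume it in dimension $k-1$ and prove (a) and (b) in dimension $k$.

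(a) Join $x$ to $y$ by a path in $A_g(q,\delta)$, and stop the path when its distance from $x$ first equals $\ell$. For some $j$, the $j$th coordinate along the stopped path covers an interval of length $\ell$. Remove from this interval all points within $\delta$ of a finite endpoint of $K_j$. The remaining set $J$ has $|J|\ge\ell-4\delta\ge\ell/2$.

Fix $t\in J$ and a point $z=(t,u)$ of the stopped path. The number $\Pi_{K_j}(t-g_j(z)-q_j)$ lies within $\delta$ of $t$, so it is not an endpoint of $K_j$. It therefore equals $t-g_j(z)-q_j$, and we obtain
$$|g_j(z)+q_j|\le\delta. \tag{7}$$

Write $q=(q_j,p)$ and $\rho':=\omega_{k-2}(\delta)$. Since $u\in A_{g^t}(p,\delta)$, the induction hypothesis gives
$$\sum_{a'\in\{0,\dots,k-2\}^{k-1}}\frac{\sigma^t\big(Q(u,b_{k-1}\rho')\times(p+b_{k-1}V_{a'}(\delta))\big)}{|V_{a'}(\delta)|}\ge1. \tag{8}$$

Let $B:=Q(x,\ell+b_{k-1}\rho)$. If $u'\in Q(u,b_{k-1}\rho')$, then $(t,u')\in B$, and by (7),
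$$|g_j(t,u')+q_j|\le\delta+\omega(b_{k-1}\rho')\le(1+b_{k-1})\rho\le b_k\rho .$$
Given $a'$, let $a$ be obtained by inserting the entry $k-1$ in position $j$, and put $E_a:=B\times(q+b_kV_a(\delta))$. This set does not depend on $t$. We have just shown that the set in the numerator of (8) is contained in $(E_a)^t$. Moreover, $|V_a(\delta)|=2\rho\,|V_{a'}(\delta)|$. By (6) and (8),
$$\Theta(B,q,\delta)\ge\int_J\sum_{a'}\frac{\sigma^t((E_a)^t)}{2\rho\,|V_{a'}(\delta)|}\,dt\ge\frac{|J|}{2\rho}\ge\frac{\ell}{4\rho}.$$

(b) Suppose that $A_g(q,\delta)$ contains a point at distance at least $8\rho$ from $x$. Then (a) with $\ell=8\rho$ gives the claim, because $8+b_{k-1}=b_k$.

Otherwise $A_g(q,\delta)\subseteq Q(x,8\rho)$. For $w\in Q(q,\delta)=q+V_0(\delta)$, inequality (3) gives $X^\emptyset(w)\in A_g(q,\delta)$, while $Y^\emptyset(w)=w$. Hence the term $a=0$ of $\Theta(Q(x,b_k\rho),q,\delta)$ is at least one. □

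### 2.4 A maximal inequality

We now combine Proposition 1 with the covering argument used in the classical proof of the Hardy–Littlewood maximal inequality (see [9, Chapter I]).

**Theorem 1** *Let $f$ be a continuous $\mathbf P_0$-function on $\mathbb R^n$ with modulus $\omega$ on a cube $D=Q(c,R)$, where $R>0$. Let $K$ be a box and $\lambda\ge8$. Let $E_\lambda$ be the set of $q\in Q(c',R')$ for which there exist $\delta>0$ and $x,y\in D\cap A_f(q,\delta)$ with*
$$\|x-y\|>\lambda\,\omega_{n-1}(\delta).$$
*Then $E_\lambda$ has outer measure at most $C_n(R+R')^n/\lambda$, where $C_n$ depends only on $n$.*

**Proof.** Replacing $f$ by $f\circ\Pi_D$ does not change $E_\lambda$. By Remark 1, we may thus assume that $f$ has modulus $\omega$ on $\mathbb R^n$.

For $\eta>0$, the function $g(x):=f(x)+\eta x$ is regular and has modulus $\tilde\omega(t):=\omega(t)+\eta t$. Let $W_\eta$ be the set of $q$ with $\|q-c'\|<R+R'$ for which there exist $\delta>0$ and $x,y\in D$ such that
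$$\|r_g(x,q)\|<\delta,\qquad\|r_g(y,q)\|<\delta,\qquad\|x-y\|>\lambda\,\tilde\omega_{n-1}(\delta). \tag{9}$$
This set is open. By enlarging $\delta$ slightly, we see that each $q\in E_\lambda$ belongs to $W_\eta$ for all small $\eta$. By Fatou's lemma, it suffices to prove the bound for $|W_\eta|$ with a constant independent of $\eta$.

Fix $\eta$, and define $\sigma$, $V_a$ and $\Theta$ using $g$ and $\tilde\omega$. Put
$$b:=b_n,\qquad B:=Q(c,bR),\qquad B':=Q(c',R'+bR),\qquad \tau(E):=\sigma(B\times(E\cap B')).$$
By (5), the measure $\tau$ has total mass at most $(4b)^n(R+R')^n$.

Let $q\in W_\eta$, with $\delta,x,y$ as in (9). Put $\rho:=\tilde\omega_{n-1}(\delta)$ and $\ell:=\lambda\rho$. Then $8\delta\le\ell<\|x-y\|\le2R$ and $\rho<R/4$. It follows that
$$Q(x,\ell+b_{n-1}\rho)\subseteq B\qquad\text{and}\qquad q+bV_a(\delta)\subseteq B'\ \text{ for all }a.$$
Proposition 1(a) gives $\Theta(B,q,\delta)\ge\lambda/4$. The sum defining $\Theta$ has $n^n$ terms, so for some $a$,
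$$|V_a(\delta)|\le\frac{4n^n}{\lambda}\,\tau(q+bV_a(\delta)). \tag{10}$$

Any compact set $C\subseteq W_\eta$ is therefore covered by the interiors of finitely many rectangles $q+bV_a(\delta)$ satisfying (10). Consider those with a fixed $a$. Go through them in order of decreasing $\delta$, and keep a rectangle if it is disjoint from all those already kept. Since $V_a(\delta)$ increases with $\delta$, each discarded rectangle lies in the concentric threefold enlargement of a kept one. By (10), the rectangles with this $a$ cover a set of measure at most
$$(3b)^n\,4n^n\,\tau(\mathbb R^n)/\lambda .$$
Summing over $a$ gives $|C|\le C_n(R+R')^n/\lambda$ with $C_n:=4(12n^2b^2)^n$. The same bound holds for $|W_\eta|$ by inner regularity. □

Call a cube *rational* if its center and its positive radius are rational.

**Corollary 1** *Let $f$ be a continuous $\mathbf P_0$-function and $K$ a box. There is a null set $Z\subseteq\mathbb R^n$ with the following property. For each $q\notin Z$ and each rational cube $D$, there is $\lambda<\infty$ such that*
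$$\|x-y\|\le\lambda\,(\omega^D)_{n-1}(\delta)\quad\text{for all }\delta>0\text{ and }x,y\in D\cap A_f(q,\delta). \tag{11}$$

**Proof.** For fixed rational cubes $D$ and $Q(c',R')$, the set $\bigcap_{\lambda\ge8}E_\lambda$ formed with $\omega^D$ is null by Theorem 1. Let $Z$ be the union of these countably many sets. □

## 3 The Main Result

For $\zeta>0$, let $U_\zeta$ be the set of points at distance less than $\zeta$ from $\mathrm{SOL}(f,K,q)$. It is empty if there is no solution. The following notions come from [2] and [8].

**Definition 1** *$\mathrm{BVI}(f,K,q)$ is linearly stable if for each $\zeta>0$ there is $\delta>0$ with this property: $\mathrm{BVI}(g,K,q)$ has a solution in $U_\zeta$ whenever $g$ is continuous and $\|g(x)-f(x)\|\le\delta(1+\|x\|)$ on $U_\zeta$.*

**Definition 2** *$\mathrm{BVI}(f,K,q)$ is directionally stable if, for each $\zeta>0$ and each continuous $h$, the problem $\mathrm{BVI}(f+\delta h,K,q)$ has a solution in $U_\zeta$ for all sufficiently small $\delta\ge0$.*

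**Theorem 2** *Let $f:\mathbb R^n\to\mathbb R^n$ be a continuous $\mathbf P_0$-function and let $K$ be a box. There is a null set $Z$, depending only on $f$ and $K$, such that (a)–(c) below hold for every $q\notin Z$ and every $\mu$ as in (2).*

*(a) $\mathrm{BVI}(f,K,q)$ has at most one solution. If it has none, then $\|x(\varepsilon,q)\|\to\infty$ as $\varepsilon\to0$. If it has a solution $x^*$, then $x(\varepsilon,q)\to x^*$.*

*(b) Suppose that $x^*$ exists and that $f$ has modulus $\omega$ on some neighborhood of $x^*$. Then*
$$\|x(\varepsilon,q)-x^*\|=O\big(\omega_{n-1}(\varepsilon)\big)\quad\text{as }\varepsilon\to0. \tag{12}$$
*Moreover, there are $\lambda,\delta_0>0$ such that*
$$\|x-x^*\|\le\lambda\,\omega_{n-1}(\|r_f(x,q)\|)\quad\text{whenever }\|r_f(x,q)\|\le\delta_0. \tag{13}$$

*(c) In the setting of (b), there are a cube $D$ with $x^*$ in its interior and constants $\lambda,\delta_1>0$ with the following property. If $g$ is continuous and $\delta:=\max_D\|g-f\|\le\delta_1$, then $\mathrm{BVI}(g,K,q)$ has a solution in $D$, and all its solutions in $D$ lie within $\lambda\,\omega_{n-1}(\delta)$ of $x^*$.*

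*(d) For every $q\in\mathbb R^n$, without exception, the following are equivalent:*

* *(i) $\mathrm{BVI}(f,K,q)$ is directionally stable.*
* *(ii) $\mathrm{SOL}(f,K,q)$ is nonempty and bounded.*
* *(iii) $\mathrm{BVI}(f,K,q)$ is linearly stable.*
* *(iv) For some $\delta>0$, $\mathrm{BVI}(g,K,q)$ is solvable for every continuous $g$ with $\sup_{\mathbb R^n}\|g-f\|\le\delta$.*

**Proof.** Let $Z$ be the set in Corollary 1. In (a)–(c), fix $q\notin Z$.

(a) Any two solutions lie in a common rational cube, and they belong to $A_f(q,\delta)$ for every $\delta>0$. Letting $\delta\to0$ in (11) shows that they coincide.

By (4),
$$\|r_f(x(\varepsilon,q),q)\|\le\varepsilon(\|x(\varepsilon,q)\|+\Delta). \tag{14}$$
Hence every accumulation point of the trajectory as $\varepsilon\to0$ is a solution. If there is no solution, the norm of the trajectory must tend to infinity. If $x^*$ exists, the solution set $\{x^*\}$ is bounded, and statement (b) of the Introduction gives $x(\varepsilon,q)\to x^*$.

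(b) Choose a rational cube $D$ that contains $x^*$ in its interior and on which $f$ has modulus $\omega$. Then $\omega^D\le\omega$, and so $(\omega^D)_{n-1}\le\omega_{n-1}$. Taking $y=x^*$ in (11), we get
$$\|x-x^*\|\le\lambda\,\omega_{n-1}(\|r_f(x,q)\|)\quad\text{for all }x\in D. \tag{15}$$
By (F2), $A_f(q,\delta_0)\subseteq D$ for some $\delta_0>0$. This proves (13).

By (a), there is $M\ge1$ such that the right side of (14) is at most $M\varepsilon$ for small $\varepsilon$. For such $\varepsilon$, decreased further if necessary, (13) gives
$$\|x(\varepsilon,q)-x^*\|\le\lambda\,\omega_{n-1}(M\varepsilon)\le\lambda M\,\omega_{n-1}(\varepsilon).$$

(c) Take the same $D$. The problem is linearly stable by statement (c) of the Introduction. Choosing $\zeta$ with $U_\zeta\subseteq D$ gives a $\delta_1$ for which the existence claim holds. If $x\in D$ solves $\mathrm{BVI}(g,K,q)$, then $\|r_f(x,q)\|\le\delta$ by (3), and (15) applies.

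(d) The implications (i) $\Leftrightarrow$ (ii) $\Rightarrow$ (iii) are in [8], and (iii) $\Rightarrow$ (iv) is immediate. For (iv) $\Rightarrow$ (ii), we follow [2] and [8], replacing their unbounded perturbation by a bounded one.

Taking $g=f$ in (iv) shows that a solution exists. Suppose that $x^k$ are solutions with $\|x^k\|\to\infty$. Passing to a subsequence, assume that $\arctan x^k_i\to\theta_i$ for each $i$. Put
$$g_i(x):=f_i(x)+\frac{\delta}{\pi}(\arctan x_i-\theta_i).$$
Then $\|g-f\|\le\delta$ everywhere, so $\mathrm{BVI}(g,K,q)$ is solvable.

Any two solutions $x,y$ of this problem satisfy $(x_i-y_i)[g_i(x)-g_i(y)]\le0$ for all $i$. Since $g$ is a $\mathbf P$-function, the solution is unique. By (F2), $A_g(q,\delta')$ is bounded for some $\delta'>0$. However, (3) gives
$$\|r_g(x^k,q)\|\le\|g(x^k)-f(x^k)\|\to0,$$
so this set contains $x^k$ for all large $k$. This is a contradiction. □

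For a Hölder function we may take $\omega(t)=Lt^\alpha+t$. With $K=\mathbb R^n_+$ and $\mu$ the point mass at the origin, Theorem 2 then gives the following.

**Corollary 2** *Let $f$ be a continuous $\mathbf P_0$-function. For almost every $q$ for which $\mathrm{NCP}(f+q)$ is solvable, its solution $x^*$ is unique and the Tikhonov trajectory converges to $x^*$. If $f$ is also locally Hölder continuous of order $\alpha\in(0,1]$, then for these $q$ the error is $O(\varepsilon^{\alpha^{n-1}})$.*

## 4 Sharpness of the Main Result

In this section $K=\mathbb R^n$ and $m:=\int s\,d\mu(s)$. The equation for $x(\varepsilon,q)$ becomes
$$f(x)+q+\varepsilon(x+me)=0. \tag{16}$$

**Theorem 3** *(a) For every $n\ge1$ and every modulus $\omega$, there is a $\mathbf P$-function $f$ with modulus $3\omega$ on $\mathbb R^n$ having the following property. For every $\mu$ and every $q$ with $q_n\ne m$, the problem has a unique solution $x^*$, and*
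$$\limsup_{\varepsilon\to0}\frac{\|x(\varepsilon,q)-x^*\|}{\omega_{n-1}(\varepsilon)}>0 .$$

*(b) Let $n\ge2$, let $\mu$ be given, and let $C\subseteq\mathbb R^{n-1}$ be nonempty, compact and connected. There is a $C^\infty$ $\mathbf P_0$-function $f$ such that $\mathrm{SOL}(f,\mathbb R^n,0)$ is nonempty and compact, and the set of accumulation points of $x(\varepsilon,0)$ as $\varepsilon\to0$ is $\{1-m\}\times C$.*

Since $(3\omega)_{n-1}\le3^{n-1}\omega_{n-1}$, part (a) shows that $O$ cannot be replaced by $o$ in (12).

**Proof.** (a) The ratio $\omega(t)/t$ is nonincreasing. If it is bounded, let $h=0$. Otherwise, let $h$ be the function of Lemma 1 in the Appendix. Put
$$f_i(x):=x_i-h(x_{i+1})\quad(i<n),\qquad f_n(x):=x_n .$$
Then $f$ has modulus $3\omega$. Taking the largest index at which two points differ shows that $f$ is a $\mathbf P$-function. The solution is given by $x_n^*=-q_n$ and $x_i^*=h(x^*_{i+1})-q_i$ for $i<n$.

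Let $d(\varepsilon):=x(\varepsilon,q)-x^*$ and $d(0):=0$. By (16),
$$(1+\varepsilon)d_n(\varepsilon)=\varepsilon(q_n-m),$$
$$(1+\varepsilon)d_i(\varepsilon)=h(x^*_{i+1}+d_{i+1}(\varepsilon))-h(x^*_{i+1})-\varepsilon(x_i^*+m)\quad(i<n). \tag{17}$$
In particular, $d$ is continuous on $[0,\infty)$. If $\omega(t)/t$ is bounded, then $\omega_{n-1}(\varepsilon)=O(\varepsilon)$, and the formula for $d_n$ proves the claim.

Now let $\omega(t)/t\to\infty$ as $t\to0$, and put $M_i(\varepsilon):=\max_{[0,\varepsilon]}|d_i|$. We show by downward induction on $i$ that there are $c_i\in(0,1]$ with
$$M_i(\varepsilon)\ge c_i\,\omega_{n-i}(\varepsilon)\quad\text{for all small }\varepsilon. \tag{18}$$
For $i=n$ this holds because $q_n\ne m$.

Let $i<n$. On $[0,\varepsilon]$, the values of $x^*_{i+1}+d_{i+1}$ cover an interval of length $M_{i+1}(\varepsilon)$ with endpoint $x^*_{i+1}$. For small $\varepsilon$, Lemma 1 shows that at some point of this interval, $h$ differs from $h(x^*_{i+1})$ by at least $\omega(M_{i+1}(\varepsilon))/140$. By (17) and the induction hypothesis,
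$$2M_i(\varepsilon)\ge\frac{c_{i+1}}{140}\,\omega_{n-i}(\varepsilon)-\varepsilon|x_i^*+m| .$$
Since $\varepsilon=o(\omega_{n-i}(\varepsilon))$, this proves (18).

Thus, for each small $\varepsilon$, there is $\varepsilon'\in(0,\varepsilon]$ with $|d_1(\varepsilon')|\ge c_1\omega_{n-1}(\varepsilon)\ge c_1\omega_{n-1}(\varepsilon')$. This proves (a).

(b) We index the coordinates of $\mathbb R^{n-1}$ by $2,\dots,n$. Since $C$ is compact and connected, for each $l$ there is a finite chain in $C$, with steps shorter than $1/l$, that starts at any prescribed point and visits a finite $1/l$-net of $C$. Concatenating such chains gives a sequence $c^1,c^2,\dots$ in $C$ with $\|c^{k+1}-c^k\|\to0$ whose set of accumulation points is $C$.

Let $\chi:\mathbb R\to[0,1]$ be $C^\infty$, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Put
$$\gamma(s):=c^k+\chi(s-k)(c^{k+1}-c^k)\quad(k\le s\le k+1,\ k\ge1).$$
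Each derivative of $\gamma$ is bounded, and the set of accumulation points of $\gamma(s)$ as $s\to\infty$ is $C$.

The function $\varphi(t):=\exp(-1/t)/(1-t)$ is an increasing bijection of $(0,1)$ onto $(0,\infty)$. Define $G:\mathbb R\to\mathbb R^{n-1}$ by
$$G_i(t):=(1-\chi(t))\,\varphi(t)\,(\gamma_i(1/t)+m)\quad(0<t<1),$$
and $G(t):=0$ for all other $t$. As $t\downarrow0$, each derivative of $G$ is bounded by a constant times a power of $1/t$ times $\exp(-1/t)$. Hence $G$ is $C^\infty$.

Choose $M>0$ with $C\subseteq Q(0,M)$, and a nondecreasing $C^\infty$ function $\beta$ whose zero set is $[-M,M]$. Let $\psi(t):=\operatorname{sgn}(t)\exp(-1/|t|)$, with $\psi(0):=0$. With $p:=1-m$, define
$$f_1(x):=\psi(x_1-p),\qquad f_i(x):=\beta(x_i)-G_i(p-x_1)\quad(i\ge2).$$
This is a $\mathbf P_0$-function: use the index $1$ if $x_1\ne y_1$, and otherwise any index with $x_i\ne y_i$. Its zero set is $\{p\}\times[-M,M]^{n-1}$.

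For $0<t\le1/3$, direct substitution shows that $x=(p-t,\gamma(1/t))$ satisfies (16) with $q=0$ and $\varepsilon=\varphi(t)$. By uniqueness, this point is $x(\varphi(t),0)$. Letting $t\to0$ proves (b). □

**Remark 2** Let $\mu$ be the point mass at the origin, and let $C$ lie in the interior of $\mathbb R_+^{n-1}$. For small $\varepsilon$, the trajectory in (b) is then also the Tikhonov trajectory of $\mathrm{NCP}(f)$, whose solution set is $\{1\}\times[0,M]^{n-1}$. So convergence can fail already in the setting of [3].

## 5 Products of convex sets

Let $\mathbb R^n=\mathbb R^{n_1}\times\cdots\times\mathbb R^{n_N}$ and $K=K_1\times\cdots\times K_N$, where each $K_\nu\subseteq\mathbb R^{n_\nu}$ is nonempty, closed and convex. As in [4], call $f$ a *block $\mathbf P_0$-function* if, whenever $x\ne y$, some block $\nu$ satisfies
$$x_\nu\ne y_\nu\quad\text{and}\quad\langle x_\nu-y_\nu,\,f_\nu(x)-f_\nu(y)\rangle\ge0 .$$
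For $N=1$ this is monotonicity. Problem (1) and the map (2) are defined as before.

We use two classical results. A variational inequality with a continuous function on a nonempty compact convex set is solvable [4, Chapter 2]. A monotone set-valued map with nonempty values at every point of a Euclidean space is single-valued almost everywhere [12].

**Theorem 4** *Let $f$ be a continuous block $\mathbf P_0$-function and let $K$ be as above. For almost every $q$, problem (1) has at most one solution. Whenever it has exactly one solution $x^*$, the map $F_\varepsilon(\cdot,q)$ has a unique zero for all small $\varepsilon>0$, and this zero converges to $x^*$ as $\varepsilon\to0$.*

**Proof.** *Uniqueness.* Two solutions lying in $Q(0,l)$ also solve the problem on $K\cap Q(0,l)$. Letting $l$ run through the integers, we may assume that $K$ is compact. We use induction on $N$, the case $N=0$ being trivial.

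Fix a block $\nu$, and write $x=(t,u)$ and $q=(p,v)$, where $t$ and $p$ are the $\nu$th blocks. It suffices to show that, for almost every $q$, all solutions have the same $t$. The set of $q$ where this fails is a countable union of closed sets. By Fubini's theorem, it is enough to show that its $v$-section is null for almost every $v$.

For $t\in K_\nu$, call the variational inequality in the remaining blocks, with $x_\nu=t$ fixed and constant term $v$, the *subproblem at $t$*. It is a solvable problem of the same kind with $N-1$ blocks. Let $T$ be a countable dense subset of $K_\nu$. By induction, for almost every $v$, the subproblem at each $t\in T$ has a unique solution $u(t)$. Fix such a $v$, and put $H(t):=f_\nu(t,u(t))$. This function is bounded on $T$.

Let $x'=(t',u')$ solve (1) for $q=(p',v)$. We claim that
$$\langle t-t',\,H(t)+p'\rangle\ge0\quad\text{for all }t\in T. \tag{19}$$
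Assume $t\ne t'$. For $\eta>0$, put $g(x):=f(x)+\eta(x-x')$, and let $u^\eta$ solve the subproblem at $t$ for $g$. Since $g(x')=f(x')$, the point $u'$ solves the subproblem at $t'$ for $g$. Adding the two variational inequalities in each block $\kappa\ne\nu$ gives
$$\langle u^\eta_\kappa-u'_\kappa,\;g_\kappa(t,u^\eta)-g_\kappa(x')\rangle\le0 .$$
By the block $\mathbf P_0$-property of $f$, the corresponding inner product for $g$ is positive in some block. That block must be $\nu$, so
$$\langle t-t',\,g_\nu(t,u^\eta)-f_\nu(x')\rangle>0 .$$
As $\eta\to0$, every accumulation point of $u^\eta$ solves the subproblem at $t$ for $f$. Hence $u^\eta\to u(t)$, and $\langle t-t',H(t)-f_\nu(x')\rangle\ge0$. Adding the inequality $\langle t-t',f_\nu(x')+p'\rangle\ge0$ proves (19).

Now let $(t'',u'')$ solve (1) for $q=(p'',v)$. Choose a sequence in $T$ that tends to $(t'+t'')/2$ and along which $H$ converges to some $\bar H$. Applying (19) to both solutions gives
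$$\langle t''-t',\bar H+p'\rangle\ge0,\qquad\langle t'-t'',\bar H+p''\rangle\ge0 .$$
Therefore $\langle t''-t',p'-p''\rangle\ge0$. This says that the map sending $-p$ to the set of $\nu$th blocks of solutions is monotone. Its values are nonempty because $K$ is compact. It is thus single-valued almost everywhere, as required.

*Convergence.* We return to the original $K$ and show that $F_\varepsilon(\cdot,q)$ is one-to-one. Suppose $F_\varepsilon(x,q)=F_\varepsilon(y,q)$. Put $d:=x-y$ and $g(z):=f(z)+\varepsilon z$, and let
$$\xi(s):=\Pi_K(x-g(x)-q-\varepsilon se)-\Pi_K(y-g(y)-q-\varepsilon se).$$
Then $d=\int\xi\,d\mu$. Each $\Pi_{K_\nu}$ is firmly nonexpansive, so
$$\langle\xi_\nu(s),\xi_\nu(s)\rangle\le\langle\xi_\nu(s),\;d_\nu-g_\nu(x)+g_\nu(y)\rangle .$$
Integrating and using Jensen's inequality, we get $\langle d_\nu,g_\nu(x)-g_\nu(y)\rangle\le0$ for every $\nu$. The block $\mathbf P_0$-property of $f$ now forces $d=0$.

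The maps $F_\varepsilon(\cdot,q)$ are continuous and converge uniformly on bounded sets to $r_f(\cdot,q)$, whose zero set is $\{x^*\}$. Applying (F3) along arbitrary sequences $\varepsilon_k\to0$ completes the proof. □

## 6 Appendix

The function below is a series of Takagi type. Its scales are chosen by a device of Oskolkov [7].

**Lemma 1** *Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\to0$. There is a function $h:\mathbb R\to\mathbb R$ such that $|h(u)-h(v)|\le2\omega(|u-v|)$ for all $u,v$, and*
$$\operatorname{osc}_Jh:=\max_Jh-\min_Jh\ge\omega(t)/70$$
*for every closed interval $J$ of length $t\in(0,1]$.*

**Proof.** Put $t_0:=1$. Given $t_k$, write $w_k:=\omega(t_k)$ and $s_k:=w_k/t_k$. Let $t_{k+1}$ be the largest $t\in(0,t_k)$ such that
$$\omega(t)\le w_k/5\quad\text{and}\quad\omega(t)/t\ge5s_k .$$
At $t_{k+1}$, one of these two inequalities is an equality. Also $t_k\le w_k\to0$. Define
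$$h(u):=\sum_{k\ge0}w_k\operatorname{dist}(u/t_k,\mathbb Z).$$
The $k$th term has Lipschitz constant $s_k$ and takes values in $[0,w_k/2]$.

Let $t\in[t_{k+1},t_k]$, and put $a:=w_{k+1}$ and $b:=s_kt$. We have
$$\max(a,b)\le\omega(t)\le5\max(a,b). \tag{20}$$
The first inequality holds because $\omega$ is nondecreasing and $\omega(t)/t$ is nonincreasing. For the second, if $w_{k+1}=w_k/5$ then $\omega(t)\le w_k=5a$, and if $s_{k+1}=5s_k$ then $\omega(t)\le s_{k+1}t=5b$.

For $|u-v|=t$, we obtain
$$|h(u)-h(v)|\le t\sum_{j\le k}s_j+\tfrac12\sum_{j>k}w_j\le\tfrac54b+\tfrac58a\le2\omega(t).$$
For $|u-v|>1$, the upper bound follows from $0\le h\le\frac58\omega(1)$.

Now let $J$ have length $t\in[t_{k+1},t_k]$. It contains two consecutive points of $\frac12t_{k+1}\mathbb Z$. Between these points, the term with index $k+1$ changes by $a/2$. The earlier terms together change by at most $a/8$, and so do the later ones. Hence $\operatorname{osc}_Jh\ge a/4$.

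The interior of $J$ contains at most two points of $\frac12t_k\mathbb Z$. So the $k$th term is affine on some subinterval of length $t/3$, across which it changes by $b/3$. The earlier terms change there by at most $b/12$, and the later ones by at most $5a/8$. Thus
$$\operatorname{osc}_Jh\ge\tfrac14b-\tfrac58a\ge\tfrac14b-\tfrac52\operatorname{osc}_Jh ,$$
which gives $\operatorname{osc}_Jh\ge b/14$. By (20), $\operatorname{osc}_Jh\ge\max(a,b)/14\ge\omega(t)/70$. □

**Concluding remarks** For a continuous $\mathbf P_0$-function on a box, we have shown that for almost every constant term, solvability alone implies uniqueness, stability, and convergence of the regularized solutions at the sharp rate $\omega_{n-1}(\varepsilon)$. The proof of the rate slices the problem along coordinate hyperplanes and uses the box structure in (7). We have not obtained a rate for general products of convex sets. It is natural to ask whether, for the Tikhonov trajectory in that setting, the number of blocks takes the place of the dimension.

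## References

[1] D. Drusvyatskiy, A.D. Ioffe, and A.S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM Journal on Optimization*, 26 (2016) 513–534.

[2] F. Facchinei, "Structural and stability properties of $P_0$ nonlinear complementarity problems," *Mathematics of Operations Research*, 23 (1998) 735–745.

[3] F. Facchinei and C. Kanzow, "Beyond monotonicity in regularization methods for nonlinear complementarity problems," *SIAM Journal on Control and Optimization*, 37 (1999) 1150–1161.

[4] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[5] M.S. Gowda and M.A. Tawhid, "Existence and limiting behavior of trajectories associated with $P_0$-equations," *Computational Optimization and Applications*, 12 (1999) 229–251.

[6] F. Mignot, "Contrôle dans les inéquations variationelles elliptiques," *Journal of Functional Analysis*, 22 (1976) 130–185.

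[7] K.I. Oskolkov, "Approximation properties of summable functions on sets of full measure," *Matematicheskii Sbornik*, 103(145) (1977) 563–589.

[8] G. Ravindran and M.S. Gowda, "Regularization of $P_0$-functions in box variational inequality problems," *SIAM Journal on Optimization*, 11 (2000) 748–760. Statements and numbering are quoted from the version of October 9, 1997.

[9] E.M. Stein, *Harmonic Analysis*, Princeton University Press, Princeton, 1993.

[10] R. Sznajder and M.S. Gowda, "On the limiting behavior of the trajectory of regularized solutions of a $P_0$-complementarity problem," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, Dordrecht, 1999.

[11] P. Tseng, "Error bounds for regularized complementarity problems," Research Report, University of Washington, Seattle, 1998.

[12] E.H. Zarantonello, "Dense single-valuedness of monotone operators," *Israel Journal of Mathematics*, 15 (1973) 158–166.
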